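# A Linear Worst-Case Lower Bound for Learning Stopping Probabilities from Sampled Subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Node embeddings are often computed by factorizing the logarithm of a random walk proximity matrix, thresholded at $\delta$. Lemane (Zhang et al., KDD 2021) learns the stopping probabilities of an $L$-hop walk for the task at hand, and it scales by training them on small sampled subgraphs. This raises the question of how much of the graph the training must see.

We show that, for node classification with the matrix used in Lemane's training, the worst-case answer is a constant fraction. Fix $L\ge3$, a sufficiently small $\delta$, and any bound on the embedding dimension. We construct bounded-degree directed graphs on which suitable stopping probabilities give 99% accuracy in dimension two. However, if an adaptive algorithm knows every label, reads $o(n)$ adjacency lists and proposes $\delta^{-(L-2)/20}$ candidates, then with probability 0.99 every candidate gives accuracy exactly 50%. (Ties in the SVD are broken adversarially, which matters only when the matrix does not depend on the input graph.) Under margin, gap and sparsity conditions that these graphs satisfy, a fixed list of $\delta^{-6(L+1)}$ candidates suffices with no queries at all. On undirected regular expanders of large girth we obtain the same linear bound against $\delta^{-1/30}$ candidates. The proofs rest on a moment inequality for decision trees that has no dependence on the number of variables.

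## 1 Introduction

A node embedding assigns a short vector to each node of a graph, so that tasks such as node classification can be passed to a standard classifier. One successful approach computes a proximity matrix $\mathbf S$, discards the entries below a threshold $\delta$, takes logarithms, and applies a truncated singular value decomposition (SVD). STRAP [15] does this with personalized PageRank. Lemane [16] gives each hop $l\le L$ its own stopping probability $\alpha_l$ and learns these numbers from data.

Training through an SVD of the whole graph is expensive. Zhang et al. point out that the parameters are not attached to particular nodes, so they train on breadth-first samples of constant size and use the result on the input graph. This works well in their experiments, but it has no guarantee. One might hope to obtain a guarantee from a better sampler, a better loss function, or samples of size $n^{0.99}$. One might also ask for less, and use the samples only to draw up a short list of candidates to be tried on the whole graph.

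**Contribution.** We prove that none of these changes gives a worst-case guarantee for node classification. Our results concern the matrix that Lemane factorizes during training. The parameters $L$ and $\delta$ and the dimension are fixed, $\delta$ is sufficiently small, and the number $n$ of nodes grows. We consider *solvable* instances, on which some stopping vector gives 99% accuracy in dimension two, with a margin, a singular value gap and sparse columns.

- For $L\ge3$ and directed graphs of bounded degree, $\Omega(n)$ adjacency lists must be read to produce a list of $\delta^{-(L-2)/20}$ stopping vectors containing one that beats 50% accuracy (Theorem 5).
- A list of $\delta^{-6(L+1)}$ vectors, chosen without seeing the graph, always contains one with 98% accuracy (Theorem 1). Hence the list length needed is $\delta^{-\Theta(L)}$ with no queries, and it is still $\delta^{-\Theta(L)}$ with $o(n)$ queries. With $n$ queries it is one.
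- For $L\ge2$, the linear bound also holds on undirected regular expanders of any fixed minimum girth, against lists of length $\delta^{-1/30}$ (Theorem 6).

The lower bounds allow the trainer to know all labels, to use unlimited computation, and to use any fixed embedding dimension. Ties in the SVD are broken against the trainer, but this matters only when its matrix is the same for every graph in the hard family.

Our graphs contain the class partition together with several stronger partitions, which we call *decoys*. The decoys fill the embedding unless the contributions of different hops cancel on them. The correct cancellation depends on the strengths of the decoys, and we show that a sublinear algorithm learns almost nothing about these strengths.

For this step we prove an $\Omega(n)$ query lower bound for the noisy parities problem of Chiplunkar et al. [6] on $\Delta$-regular graphs, for biases up to order $\Delta^{-1/4}/\ln\Delta$ (Theorem 3). For large $\Delta$, such biases create eigenvalues far outside the bulk of the spectrum. The main difficulty is that the sampler is adaptive, and we handle it with an inequality for decision trees (Theorem 2).

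## 2 Related Work

Three lines of work are relevant, and we review them in turn.

**Training on subgraphs.** AutoNE [13] tunes embedding hyperparameters on sampled subnetworks, and Lemane [16] trains its stopping probabilities on them. Alimohammadi, Ruiz and Saberi [1] justify subgraph training for graph neural networks through local graph limits. Their argument uses the locality of the network, whereas a truncated SVD is a global operation. We know of no earlier query lower bound for learning the hop weights of a factorization method.

**Query lower bounds.** Goldreich and Ron [9] prove an $\Omega(\sqrt n)$ bound for testing expansion. The closest work to ours is that of Chiplunkar et al. [6]. They introduce noisy parities on a random regular graph, analyze them by Fourier methods, and transfer the hardness to graph problems. Their bound is $n^{1/2+\Omega(\epsilon)}$ for noise rate $\epsilon$, with an implied constant depending on the degree. Peng and Shen [10] recently used vector-valued parities to prove lower bounds for testing induced expanders. We take the noisy parity model and its use in graph lifts from this line of work. Our bound is linear, but it applies only at high noise. The linear bounds of Bogdanov, Obata and Trevisan [3] concern constraint satisfaction problems such as 3-colorability.

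**Fourier bounds for decision trees.** Improving on Tal [12], Sherstov, Storozhenko and Wu [11] bound the absolute sum of the level-$\ell$ Fourier coefficients of a depth-$t$ tree on $n$ variables by $C^\ell\big(\binom t\ell(1+\log n)^{\ell-1}\big)^{1/2}$. Girish, Tal and Wu [8] use level-by-level martingale arguments for parity decision trees, and our proof is in the same spirit. Our inequality differs in two respects. It is normalized by the number of monomials of a given family that the tree actually reads. It also has no factor $\log n$ per level, which we could not afford at constant degree.

## 3 Training Framework

Section 3.1 defines the embedding and the training problem. Section 3.2 shows what can be done without reading the graph.

### 3.1 Proximity and Training Model

Let $\mathbf P$ be the transition matrix of an unweighted graph $G$ with $n$ nodes. A stopping vector $\alpha\in[0,1]^{L+1}$ defines hop weights $w_l=\alpha_l\prod_{i<l}(1-\alpha_i)$. Every nonnegative $w$ with $\sum_lw_l\le1$ arises in this way. Put
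$$\mathbf S=\sum_{l=0}^Lw_l\mathbf P^l,\qquad \mathbf M(\alpha)=\ln_+(\mathbf S/\delta),$$
where $\ln_+x=\ln\max\{x,1\}$ is applied entrywise. A rank-$d$ truncated SVD $\mathbf U\mathbf\Sigma\mathbf V^\top$ of $\mathbf M(\alpha)$ gives the embedding matrices $\mathbf X=\mathbf U\sqrt{\mathbf\Sigma}$ and $\mathbf Y=\mathbf V\sqrt{\mathbf\Sigma}$. This is the embedding in Algorithm 2 of [16]. We do not analyze the variant in their Algorithm 4, which adds a transposed proximity and uses approximate scores.

An instance is a graph with labels $\tau(v)\in\{\pm1\}$. It is **solvable** if some $\alpha^*$ satisfies the following three conditions.

1. Every column of $\mathbf M(\alpha^*)$ has at most $\delta^{-2}$ nonzero entries.
2. The singular values of $\mathbf M(\alpha^*)$ satisfy $\sigma_2-\sigma_3\ge1$.
3. Some unit vector $f$ in the span of the top two left singular vectors has $\tau(v)f(v)\ge\delta/\sqrt n$ for at least $0.99n$ nodes.

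In particular, a linear classifier on the two-dimensional embedding is 99% accurate.

A **trainer** is a randomized algorithm that is given the node set and all labels. A query names a node and returns its in-neighbors and out-neighbors. Queries may be adaptive. At the end, the trainer outputs a list of stopping vectors. For example, $h$ iterations of Lemane on samples of $n_s$ nodes use at most $hn_s$ queries.

A vector $\alpha$ is **$D$-useless** if the nodes can be split into pairs with opposite labels so that, for every $d\le D$, some rank-$d$ truncated SVD gives the two nodes of each pair identical rows in $\mathbf X$ and in $\mathbf Y$. Every classifier on this embedding is then correct on exactly half of the nodes.

**Remark.** In our lower bounds, "some truncated SVD" can be replaced by "every truncated SVD", except when $\mathbf M(\alpha)$ is the same matrix for all graphs in the hard family.

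### 3.2 Training without Queries

Rounding the hop weights to a grid gives the following baseline.

**Theorem 1.** *For every $L$ and every $\delta\le1/100$, there is a list of at most $\delta^{-6(L+1)}$ stopping vectors with the following property. On every solvable instance, some member gives a two-dimensional embedding with a linear classifier of accuracy at least 98%.*

A trainer that queries all $n$ nodes can test the members and output just one. Proofs are collected in Appendix A.

## 4 Hiding Partitions from a Sampler

This section develops the tools for the lower bounds.

### 4.1 An Inequality for Decision Trees

Let $y$ be uniform in $\{\pm1\}^E$ for a finite set $E$, and write $y^J=\prod_{e\in J}y_e$. A fixed sum of $\Lambda$ distinct monomials has $L^2$ norm $\sqrt\Lambda$. An adaptive reader may do better, because it can choose which monomials to complete after seeing some of their factors. The next theorem limits this gain.

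**Theorem 2.** *Let a decision tree read a set $R\subseteq E$ of coordinates of $y$. Let $\mathcal F$ be a family of $\ell$-element subsets of $E$, with fixed coefficients $|a_J|\le1$. Put*
$$Z=\sum_{J\in\mathcal F,\ J\subseteq R}a_Jy^J,\qquad \Lambda=|\{J\in\mathcal F:J\subseteq R\}|.$$
*Then for every $r\ge2$, with $0/0=0$,*
$$\big\|Z/\sqrt\Lambda\big\|_r\le(2r)^\ell\,|\mathcal F|^{1/r}.$$

If $|\mathcal F|\approx\Delta^\ell$ and $r\approx\ln\Delta$, adaptivity costs a factor $O(\ln\Delta)$ per level, however many variables there are.

### 4.2 Hidden Signings

Let $H$ be a uniformly random $\Delta$-regular graph on $[N]$ with girth at least $g\ge3$, where $N$ is even. Give each edge $e$ an independent uniform color $j(e)\in[k]$, and a sign $y_e$. Under the *uniform* law, the signs are independent and unbiased. Under the *planted* law with biases $\theta_1,\dots,\theta_k$, we first draw $\xi$ uniformly from $\{\pm1\}^N$. The signs are then independent, and the sign of $e=\{x,x'\}$ has mean $\theta_{j(e)}\xi_x\xi_{x'}$. A query to a node reveals its edges with their colors and signs. Define
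$$\theta_*=\frac1{30\,\Delta^{1/4}\ln(2\Delta)}.$$

**Theorem 3.** *Fix $\Delta\ge4$, $g$, $k$ and $\varepsilon>0$. There is $\kappa>0$ such that the following holds for all large $N$. If every $|\theta_j|\le\theta_*$, then for any algorithm making at most $\kappa N$ queries, the transcripts under the planted and uniform laws have total variation distance at most $\varepsilon$.*

### 4.3 Random Lifts

Algorithm 1 turns $m+1$ signings into one graph. Signing $0$ carries the labels, and the others are decoys.

> **Algorithm 1: Random-Lift**
>
> **Input:** $N,\Delta,g$, and biases $\theta_{ij}\in[-1,1]$ for $0\le i\le m$, $j\in[k]$
>
> 1. Draw $H$ and its edge colors as in Section 4.2.
> 2. Set $\xi^0\equiv1$. Draw $\xi^1,\dots,\xi^m$ independently and uniformly from $\{\pm1\}^N$.
> 3. For each $i$ and each edge $e=\{x,x'\}$, independently draw a sign $y^i_e$ with mean $\theta_{i,j(e)}\xi^i_x\xi^i_{x'}$.
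> 4. Let $V=[N]\times\{\pm1\}^{\{0,\dots,m\}}$. For each $e=\{x,x'\}$ and each $a$, join $(x,a)$ to $(x',(a_iy_e^i)_i)$ by an edge of color $j(e)$.
> 5. **Return** this graph with labels $\tau(x,a)=a_0$.

The lift is $\Delta$-regular and has girth at least $g$. Flipping $a_0$ is an automorphism that pairs each node with a *twin* of the opposite label.

For $c\in\mathbb R^k$, let $\mathbf B(c)$ be the adjacency matrix of the lift with weight $c_j$ on color $j$. For $I\subseteq\{0,\dots,m\}$, the functions $(x,a)\mapsto\phi(x)\prod_{i\in I}a_i$ form an invariant subspace. These subspaces are orthogonal and span $\mathbb R^V$. On subspace $I$, the matrix acts as the $N\times N$ block $\mathbf B_I(c)$ with entry $c_{j(e)}\prod_{i\in I}y^i_e$ on edge $e$. We call the block *odd* if $0\in I$ and *even* otherwise. Vectors in even blocks take equal values on twins. Put
$$\mu_I(c)=\frac\Delta k\sum_{j=1}^kc_j\prod_{i\in I}\theta_{ij},\qquad \xi^I=\prod_{i\in I}\xi^i\ \text{(entrywise)},\qquad \nu=\Delta^{0.55}.$$

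**Theorem 4.** *Fix $k$, let $\Delta$ be sufficiently large in terms of $k$, and fix any $m$ and $g$.*

*(a) With probability $1-o(1)$ as $N\to\infty$, uniformly in the biases, all $I$ and $c$ satisfy*
$$\big\|\mathbf B_I(c)-\mu_I(c)\,\xi^I(\xi^I)^\top/N\big\|\le\nu\|c\|_\infty .$$

*(b) Suppose that the biases $\theta_{0j}$ are fixed, while the others are functions of a random secret $b$ and have absolute value at most $\theta_*$. For each $\varepsilon>0$ there is $\kappa>0$ such that the following holds for large $N$. For any algorithm making at most $\kappa N$ queries to the colored lift, the law of $(b,\text{output})$ is within total variation distance $\varepsilon$ of a law in which $b$ has the same distribution and is independent of the output.*

## 5 Lower Bounds for Training

We now choose the biases so that a useful stopping vector must approximately reveal the secret.

### 5.1 Directed Graphs

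**Theorem 5.** *For each $L\ge3$ there is $\delta_0(L)>0$ such that, for all $\delta\le\delta_0(L)$ and $D\ge2$, there is $\kappa>0$ with the following property. For infinitely many $n$, there is a distribution on solvable directed instances with $n$ nodes and degrees at most $\delta^{-2}$ on which every trainer with at most $\kappa n$ queries and list length at most $\delta^{-(L-2)/20}$ outputs only $D$-useless vectors, with probability at least $0.99$.*

**Construction.** Let $k=L-1$, $\Delta=\lceil\delta^{-2/3}\rceil$ and $g=3$. The secret consists of independent numbers $b_j$, uniform in $[k-j,k-j+1]$, for $1\le j<k$. Set $b_k=1$. Run Algorithm 1 with the following biases.

- Signing $0$ has bias $\Delta^{-0.4}$ on every color.
- For each $j<k$, a group of $D$ decoys has bias $\Delta^{-0.3}$ on color $j$, bias $-b_j\Delta^{-0.3}$ on color $k$, and bias zero on the other colors.

Replace each $v\in V$ by a gadget, all of whose nodes have label $\tau(v)$. The gadget contains a *source*, a *center* with a self-loop, and $\Delta$ directed paths of $k$ further nodes each, leading into the center. We call these paths *legs*. For each ordered pair $(u,v)$ joined in the lift by color $j$, the source of $u$ points to the $\Delta$ leg nodes at distance $j$ from the center of $v$.

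Thus color $j$ acts as a delay of $j$ hops. The stopping probabilities determine a weight $c_j$ for each color, and the $j$-th group of decoys cancels only when $c_j\approx b_jc_k$.

### 5.2 Undirected Expanders

**Theorem 6.** *There is an absolute constant $\delta_0>0$ such that, for all $\delta\le\delta_0$, $L\ge2$, $D\ge2$ and $g$, there is $\kappa>0$ with the following property. For infinitely many $n$, there is a distribution on solvable undirected instances with $n$ nodes on which every trainer with at most $\kappa n$ queries and list length at most $\delta^{-1/30}$ outputs only $D$-useless vectors, with probability at least $0.99$. The graphs are $\Delta$-regular with $\Delta=\lceil\delta^{-2/5}\rceil$, have girth at least $g$, and have all nontrivial adjacency eigenvalues at most $3\Delta^{0.7}$ in absolute value.*

**Construction.** Increase $g$ if necessary so that $g\ge2L+14$. Take one color and a secret $b$ uniform in $[1,2]$. The graph is the lift itself. Signing $0$ has bias $-\Delta^{-0.4}$. There are $D$ *positive* decoys of bias $\Delta^{-0.4}/2$ and $D$ *negative* decoys of bias $-b\Delta^{-0.3}$.

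**Remark.** The obstruction here is not a small irregular piece that a sampler might overlook. Every ball of radius less than $g/2-1$ is the same unlabeled tree, and the decoy eigenvectors are close to flat. Neighbors are slightly more likely to have different labels in this construction, and slightly more likely to have equal labels in the lift used in Section 5.1.

## 6 Conclusion

In the worst case, learning Lemane's stopping probabilities for node classification requires a linear number of queries. On solvable directed instances, sublinear sampling improves on a fixed grid by at most a constant factor in the exponent of the list length. The constants $\kappa$ are small and depend on the fixed parameters, so these results do not contradict the experiments in [16]. They show that a guarantee for subgraph training needs assumptions beyond bounded degree, expansion and identical local structure.

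## A Proofs

Matrix norms are spectral norms. We use Wedin's theorem [14] in the following form. If $\|\mathbf M-\mathbf M'\|\le\eta$ and $\sigma_d(\mathbf M)-\sigma_{d+1}(\mathbf M)\ge\gamma\ge4\eta$, then the projections onto the top $d$ left singular spaces differ by at most $4\eta/\gamma$.

**Proof of Theorem 1.** Let $h=\delta^5/(L+1)$. List one stopping vector for each nonnegative $w\in(h\mathbb Z)^{L+1}$ of sum at most one. The list length is at most
$$\binom{\lfloor1/h\rfloor+L+1}{L+1}\le\big(e(1+\delta^{-5})\big)^{L+1}\le\delta^{-6(L+1)}.$$

Round the hop weights of $\alpha^*$ down to this grid, and let $\mathbf M'$ be the resulting matrix. Each entry of $\mathbf S$ decreases by at most $\delta^5$. Since $x\mapsto\ln_+(x/\delta)$ is nondecreasing and $\delta^{-1}$-Lipschitz, the entries of $\mathbf M(\alpha^*)-\mathbf M'$ lie in $[0,\delta^4]$ and vanish wherever $\mathbf M(\alpha^*)$ does. There are at most $\delta^{-1}$ nonzero entries per row and $\delta^{-2}$ per column. Hence $\|\mathbf M(\alpha^*)-\mathbf M'\|\le\delta^{5/2}$.

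Let $f'$ be the projection of $f$ onto the top two left singular vectors of $\mathbf M'$. Then $\|f-f'\|\le4\delta^{5/2}\le\delta^2$, so at most $\delta^2n$ nodes have $|f(v)-f'(v)|\ge\delta/\sqrt n$. The sign of $f'$ is therefore correct on at least $0.98n$ nodes. Since $\sigma_2(\mathbf M')>0$, the vector $f'$ is a linear function of the embedding. ∎

**Proof of Theorem 2.** Let $e_1,e_2,\dots$ be the distinct coordinates read, in order, and let $R_t=\{e_1,\dots,e_t\}$. For $T\subseteq E$ with $|T|\le\ell$, define
$$Z_T(t)=\sum_{J\in\mathcal F:\ T\subseteq J,\ J\setminus T\subseteq R_t}a_Jy^{J\setminus T},$$
and let $\Lambda_T(t)$ be the number of terms. Let $t_T$ be the number of reads made before an element of $T$ is first read, or the total number of reads if this never happens. Write
$$Z_T=Z_T(t_T),\qquad\Lambda_T=\Lambda_T(t_T),\qquad Q_T=|Z_T|/\sqrt{\Lambda_T}.$$
Then $Q_\emptyset=|Z|/\sqrt\Lambda$, and $Q_T\le\mathbf 1\{T\in\mathcal F\}$ when $|T|=\ell$.

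Fix $T$ with $|T|<\ell$. For $t\le t_T$, put $T_t=T\cup\{e_t\}$. The first element of $T_t$ to be read is $e_t$, so $t_{T_t}=t-1$. Grouping the terms by the last coordinate read gives, for $s\le t_T$,
$$Z_T(s)=\sum_{t\le s}y_{e_t}Z_{T_t},\qquad\Lambda_T(s)=\sum_{t\le s}\Lambda_{T_t}.$$
The event $\{t\le t_T\}$ is determined by the first $t-1$ answers. On this event, so are $Z_{T_t}$ and $\Lambda_T(t)$. Thus for each integer $j\ge0$,
$$W_j=\sum_{t\in A_j}y_{e_t}Z_{T_t},\qquad A_j=\{t\le t_T:\Lambda_T(t)\le2^j\},$$
is a sum of martingale differences.

Burkholder's inequality [5] states that $\|\sum_t d_t\|_r\le(r-1)\|(\sum_t d_t^2)^{1/2}\|_r$ for martingale differences $d_t$ and $r\ge2$. Since $Z_{T_t}^2=\Lambda_{T_t}Q_{T_t}^2$, it gives
$$\mathbb E\frac{|W_j|^r}{2^{jr/2}}\le(r-1)^r\,\mathbb E\Big(\sum_{t\in A_j}\frac{\Lambda_{T_t}}{2^j}Q_{T_t}^2\Big)^{r/2}\le(r-1)^r\,\mathbb E\sum_{t\in A_j}\frac{\Lambda_{T_t}}{2^j}Q_{T_t}^r.$$
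The last step is Jensen's inequality, as the weights sum to at most one.

If $2^{j-1}<\Lambda_T\le2^j$, then $Z_T=W_j$. Hence $Q_T^r\le2^{r/2}\sum_j2^{-jr/2}|W_j|^r$. Moreover, $t\in A_j$ implies $2^j\ge\Lambda_{T_t}$, so for each $t$ the weights $\Lambda_{T_t}/2^j$ sum over $j$ to at most $2$. Since $2^{1+r/2}(r-1)^r\le(2r)^r$, we obtain
$$\mathbb EQ_T^r\le(2r)^r\,\mathbb E\sum_{t\le t_T}Q_{T_t}^r.$$

In any one run, a set $T'$ equals $T_t$ for at most one pair $(T,t)$ with $t\le t_T$, because $e_t$ must be the first element of $T'$ that is read. Summing over $T$ therefore yields
$$\sum_{|T|=i}\mathbb EQ_T^r\le(2r)^r\sum_{|T'|=i+1}\mathbb EQ_{T'}^r.$$
Applying this for $i=0,\dots,\ell-1$ gives $\mathbb EQ_\emptyset^r\le(2r)^{r\ell}|\mathcal F|$. ∎

**Proof of Theorem 3.** We use two facts about random regular graphs of fixed degree. First, in the configuration model, which pairs $N\Delta$ half-edges uniformly, the girth is at least $g$ with probability at least some $p=p(\Delta,g)>0$ for large $N$. Conditioned on this event, the graph has the law of $H$ [4]. Second, with probability $1-o(1)$, the nontrivial eigenvalues of a uniform $\Delta$-regular graph are at most $2\sqrt{\Delta-1}+o(1)$ in absolute value [7]. Therefore, with probability $1-o(1)$,
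$$\|\mathbf A_H-\Delta\mathbf 1\mathbf 1^\top/N\|\le2\sqrt\Delta.\tag{1}$$

For a graph $F$, let $\mathrm{cyc}_F(z)=\sum_Cz^{|C|}$, summed over its cycles of length at least three. Let $R$ be the graph of edges revealed by the algorithm.

**Lemma 1.** *Let $\kappa\le1/((\Delta+1)\sqrt\Delta)$ and $K,\zeta>0$. Under the uniform law,*
$$\Pr\Big[\mathrm{cyc}_H\Big(\frac1{2\Delta}\Big)>K\Big]\le\frac1{pK},\qquad\Pr\Big[\mathrm{cyc}_R\Big(\frac1{6\sqrt\Delta}\Big)>\zeta\Big]\le\frac{4\kappa\Delta(\Delta+1)}{p\zeta}+o(1).$$

*Proof.* We work in the configuration model and divide by $p$ at the end. The expected number of cycles of length $\ell\le N$ is
$$\frac{(\Delta-1)^\ell}{2\ell}\prod_{i=0}^{\ell-1}\frac{(N-i)\Delta}{N\Delta-2i-1}\le\Delta^\ell,$$
since the first factor of the product is at most two and the others are at most one. Markov's inequality gives the first bound.

For the second, expose the pairing one half-edge at a time as the algorithm makes its queries. The algorithm halts if it sees a loop or a repeated edge. Colors and uniform signs carry no information about the unexposed pairing. At each step, any given node is thus hit with probability at most $2/N$.

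The exposed graph always has at most $v=\kappa(\Delta+1)N\le N/\sqrt\Delta$ nodes. Call a step *counted* if the graph exposed before it has spectral radius at most $3\sqrt\Delta$. If (1) holds, every step is counted, because any subgraph on at most $v$ nodes has spectral radius at most $2\sqrt\Delta+\Delta v/N$.

Give a path or cycle of length $i$ the weight $(6\sqrt\Delta)^{-i}$. Before a counted step, the exposed graph has at most $v(3\sqrt\Delta)^i$ walks of length $i$. Its oriented paths therefore have total weight at most $2v$.

A step at node $x$ closes a given path starting at $x$ with probability at most $2/N$, and every cycle of $R$ is created in this way. Each node takes at most $\Delta$ steps, and paths are never removed. Comparing with the graph before the last counted step, the conditional expected weights of the cycles created at counted steps sum to at most $(2/N)\cdot\Delta\cdot2v$. Markov's inequality finishes the proof. ∎

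Now condition on $H$, the colors and the algorithm's coins, which have the same distribution under both laws. The algorithm becomes a decision tree on the signs. Let $\mathcal F_\ell$ consist of the $\ell$-edge subsets of $H$ in which every node has even degree. The likelihood ratio of a transcript is
$$\rho=\mathbb E_\xi\prod_{e=\{x,x'\}\in R}\big(1+\theta_{j(e)}y_e\xi_x\xi_{x'}\big)=1+\sum_{\ell\ge1}\theta_*^\ell Z_\ell.$$
Here $Z_\ell$ is the sum in Theorem 2 for $\mathcal F_\ell$, with $a_J=\prod_{e\in J}(\theta_{j(e)}/\theta_*)$. Let $\Lambda_\ell$ be its number of terms.

An edge set with all degrees even is an edge-disjoint union of cycles. Hence, in any graph $F$, the sum of $z^{|J|}$ over nonempty such sets is at most $\exp(\mathrm{cyc}_F(z))-1$. Take $\zeta\le1$. Outside the two events of Lemma 1,
$$|\mathcal F_\ell|\le e^K(2\Delta)^\ell,\qquad\Lambda_\ell\le2\zeta(6\sqrt\Delta)^\ell\qquad\text{for all }\ell.$$

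The first bound depends only on $H$. When it holds, Theorem 2 with $r=\ln(2\Delta)$ bounds the conditional expectation of $|Z_\ell|/\sqrt{\Lambda_\ell}$ by $e^K(2er)^\ell$. So the expectation of $|\rho-1|$, restricted to the complement of the two events, is at most
$$e^K\sqrt{2\zeta}\sum_{\ell\ge1}\big(2e\sqrt6\,r\Delta^{1/4}\theta_*\big)^\ell\le e^K\sqrt{2\zeta},$$
because $2e\sqrt6/30<1/2$. The total variation distance is at most $\mathbb E\max\{1-\rho,0\}$ under the uniform law, and this is at most
$$\frac1{pK}+e^K\sqrt{2\zeta}+\frac{4\kappa\Delta(\Delta+1)}{p\zeta}+o(1).$$
Choose $K$ large, then $\zeta$ small, and then $\kappa$ small. ∎

**Proof of Theorem 4.** Part (a) uses the following result.

**Lemma 2** (Bilu and Linial [2]). *Let $\mathbf W$ be symmetric with zero diagonal and absolute row sums at most $s$. Suppose that $0<\beta\le s$ and $|\mathbf 1_U^\top\mathbf W\mathbf 1_{U'}|\le\beta\sqrt{|U||U'|}$ for all disjoint $U,U'$. Then $\|\mathbf W\|=O(\beta(1+\ln(s/\beta)))$.*

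(a) By linearity and a union bound over finitely many cases, it suffices to prove an $O(\sqrt\Delta\ln\Delta)$ bound for a fixed $I$ and a standard basis vector $c$. Condition on the $\xi^i$ and on a graph $H$ satisfying (1). Conjugate $\mathbf B_I(c)$ by $\mathrm{diag}(\xi^I)$. Its entries on the edges of $H$ are now independent, lie in $[-1,1]$, and have mean $\mu_I(c)/\Delta$. Let $\mathbf W$ be this matrix minus its mean. By (1), it remains to bound $\|\mathbf W\|$.

Let $U,U'$ be disjoint with $|U|=u\le t=|U'|$, and let $e(U,U')$ count the edges between them. Hoeffding's inequality gives
$$|\mathbf 1_U^\top\mathbf W\mathbf 1_{U'}|\le\sqrt{8\,e(U,U')\,t\ln(eN/t)}\tag{2}$$
except with probability $2(eN/t)^{-4t}$. There are at most $(eN/t)^{2t}$ pairs for each $t$, so (2) holds for all pairs with probability $1-o(1)$.

By (1), $e(U,U')\le\Delta ut/N+2\sqrt{\Delta ut}$. If the second term is the larger, the left side of (2) is at most $2e(U,U')\le8\sqrt{\Delta ut}$. Otherwise, (2) and $(t/N)\ln(eN/t)\le1$ bound it by $4\sqrt{\Delta ut}$. Lemma 2 now applies with $\beta=8\sqrt\Delta$ and $s=2\Delta$.

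(b) A query to $(x,a)$ can be answered from the edges, colors and signs at $x$. Fix $b$, and replace signings $1,\dots,m$ by uniform signings, one at a time. Given $H$ and the colors, the signings are independent. In each replacement, an algorithm with access to the signing being replaced can therefore generate the others with its own coins as edges are revealed. By Theorem 3, for a suitable $\kappa$ that does not depend on $b$, each replacement changes the law of the output by at most $\varepsilon/m$. After the last replacement, that law does not depend on $b$. ∎

The two remaining proofs use the following observations on the event of Theorem 4(a).

- **Eigenvalues.** By Weyl's inequality, block $I$ has one eigenvalue within $\nu\|c\|_\infty$ of $\mu_I(c)$. Its other eigenvalues have absolute value at most $\nu\|c\|_\infty$. All biases in both constructions are $O(k\Delta^{-0.3})$, so $|\mu_I(c)|=O(k^2\Delta^{0.4}\|c\|_\infty)$ for $|I|\ge2$. These blocks thus have norm at most $2\nu\|c\|_\infty$.
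- **Label vector.** If $|\mu_{\{0\}}(c)|\ge\Delta^{0.6}\|c\|_\infty/k$, Wedin's theorem shows that the leading unit eigenvector $\psi\in\mathbb R^V$ of block $\{0\}$, suitably signed, is within $O(k\Delta^{-0.05})$ of $\tau/\sqrt{|V|}$. For large $\Delta$, it follows that
$$\tau(v)\psi(v)\ge\frac1{2\sqrt{|V|}}\quad\text{for at least 99\% of }v\in V.\tag{3}$$
- **Uselessness.** The matrix $\mathbf M(\alpha)$ commutes with the exchange of twins, so it splits orthogonally into an even part and an odd part. Suppose that $D$ singular values of the even part strictly exceed the norm of the odd part. Then every truncated SVD of rank at most $D$ uses only even vectors, and $\alpha$ is $D$-useless.

**Proof of Theorem 5.** Implied constants may depend on $L$, and $\delta$ is small in terms of $L$. The largest degree is $\Delta^2\le\delta^{-2}$. We work on the event of Theorem 4(a).

*The matrix.* Fix $\alpha$ and put $W_j=\sum_{l=j}^Lw_l$. A source has $\Delta^2$ out-neighbors, all on different legs. Its proximity to any leg node is thus at most $\Delta^{-2}<\delta$, and these entries of $\mathbf M$ vanish. If $u$ and $v$ are joined by color $j$, the proximity from the source of $u$ to the center of $v$ is $W_{j+1}/\Delta$. The source-to-center block of $\mathbf M$ is therefore $\mathbf B(c)$, where
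$$c_j=\ln_+\frac{W_{j+1}}{\Delta\delta}.$$
The vector $c$ depends only on $\alpha$. All other nonzero entries lie within gadgets, and form the same matrix $\mathbf F_0$ in each gadget. Hence
$$\mathbf M=\mathbf I\otimes\mathbf F_0+\mathbf B(c)\otimes\mathbf e_{\rm src}\mathbf e_{\rm ctr}^\top.$$
In an orthonormal eigenbasis of $\mathbf B(c)$, this is the direct sum of the matrices $\mathbf F_s=\mathbf F_0+s\,\mathbf e_{\rm src}\mathbf e_{\rm ctr}^\top$, one for each eigenvalue $s$.

The function $\varphi(s)=\|\mathbf F_s\|$ is convex. It is also even, as we see by negating the source row and column. We claim that it is strictly increasing in $|s|$ if $c\ne0$.

In that case $W_1>\Delta\delta$, so the center column of $\mathbf F_0$ has norm at least $\sqrt\Delta\ln\Delta$. Without that column, $\mathbf F_0$ has at most $L$ nonzero entries in each row and column, and so has norm at most $L\ln(1/\delta)<\sqrt\Delta\ln\Delta$. A top right singular vector $z$ of $\mathbf F_0$ therefore has $z_{\rm ctr}\ne0$. Averaging $\|\mathbf F_sz\|^2$ and $\|\mathbf F_{-s}z\|^2$ gives $\varphi(s)^2\ge\varphi(0)^2+s^2z_{\rm ctr}^2$. Thus $0$ is the unique minimizer of $\varphi$, and the claim follows by convexity.

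*The instance is solvable.* Choose $w_0=0$, $W_1=1$, and $W_{j+1}=\Delta\delta e^{b_j}$ for $1\le j\le k$. These numbers are nonincreasing, so they define a stopping vector, and $c=b$. Every decoy $i$ then has $\mu_{\{i\}}(c)=0$.

Thus $\mathbf B(c)$ has one eigenvalue of order $\Delta$, one positive eigenvalue $s$ of order $\Delta^{0.6}$ in block $\{0\}$, and all others of size $O(\nu)$. Also $\|\mathbf F_0\|=O(\sqrt\Delta\ln\Delta)\le\nu$. For every $t$, the top singular value of $\mathbf F_t$ is therefore within $\nu$ of $|t|$, and the others are at most $\nu$. It follows that $\sigma_2(\mathbf M)=\varphi(s)$ and $\sigma_3(\mathbf M)=O(\nu)$. This gives condition 2. Condition 1 holds because each column has at most $L\Delta+1$ nonzero entries.

Since $\mathbf F_s$ is nonnegative, it has a nonnegative top right singular vector $z$. From $s\le\varphi(s)\le sz_{\rm ctr}+\nu$, we get $z_{\rm ctr}\ge1/2$. Every entry in the center column of $\mathbf F_s$ is at least one. So every entry of the left singular vector $z'=\mathbf F_sz/\varphi(s)$ is at least $1/(2\varphi(s))\ge2\delta$. By (3) and $|V|\le n$, the vector $f=\psi\otimes z'$ satisfies condition 3.

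*A useful vector reveals the secret.* If $c=0$, then $\mathbf M=\mathbf I\otimes\mathbf F_0$ for every graph in the family. Its top $D$ singular vectors can be chosen even, so $\alpha$ is $D$-useless.

Suppose that $c\ne0$. Every odd block of $\mathbf B(c)$ has norm at most $2\Delta^{0.6}\|c\|_\infty$. Each of the $D$ decoys in group $j$ gives an even eigenvalue within $\nu\|c\|_\infty$ of $\Delta^{0.7}(c_j-b_jc_k)/k$. Since $\varphi$ is strictly increasing in $|s|$, the vector $\alpha$ is $D$-useless unless
$$|c_j-b_jc_k|\le3k\Delta^{-0.1}\|c\|_\infty\quad\text{for all }j<k.\tag{4}$$

Because $b_j\le k$, condition (4) implies $c_k\ge\|c\|_\infty/(2k)$. It then implies $|b_j-c_j/c_k|\le6k^2\Delta^{-0.1}$ for all $j<k$. For a fixed $\alpha$ with $c\neq0$, the probability of (4) over $b$ is consequently at most $(12k^2\delta^{1/15})^{L-2}$. For a list of the permitted length that is independent of $b$, the probability that some member with $c\ne0$ satisfies (4) is at most $(12k^2\delta^{1/60})^{L-2}\le0.001$.

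*Conclusion.* One query to the colored lift answers any query to a gadget node, and $n/N$ is a constant. Condition (4) involves only $b$ and the output. Theorem 4(b), with $\varepsilon=0.005$, therefore bounds the same probability by $0.006$ for any trainer with $\kappa n$ queries, if $\kappa$ is small enough. Finally, condition the distribution on the event of Theorem 4(a). This makes every instance solvable and changes probabilities by $o(1)$. ∎

**Proof of Theorem 6.** Again we work on the event of Theorem 4(a). Put $x_0=\Delta^{0.6}$. Apart from the simple eigenvalue $\Delta$, the adjacency matrix $\mathbf A$ has:

- one odd eigenvalue within $\nu$ of $-x_0$;
- $D$ even eigenvalues within $\nu$ of $x_0/2$, from the positive decoys;
- $D$ even eigenvalues within $\nu$ of $-b\Delta^{0.7}$, from the negative decoys.

All remaining eigenvalues have absolute value at most $2\nu$. This proves the expansion claim.

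*The matrix.* Since the girth is at least $2L+14$, walks of length at most $\max\{L,6\}$ behave as they do in the $\Delta$-regular tree. Hence $\mathbf S(u,v)$ depends only on $\alpha$ and the distance $j$ between $u$ and $v$.

In the tree, a walk of length $l$ from $u$ to $v$ takes $(l-j)/2$ steps away from $v$, and each step towards $v$ is forced. So $\mathbf P^l(u,v)\le2^l\Delta^{-(l+j)/2}$ for $l\le6$. In particular, all entries of $\mathbf P^6$ are at most $64\Delta^{-3}$, and the same then holds for all higher powers. For $j\ge3$, we obtain $\mathbf S(u,v)\le64\Delta^{-3}<\delta$.

The matrix of pairs at distance two is $\mathbf A^2-\Delta\mathbf I$. Therefore $\mathbf M=p(\mathbf A)$, where
$$p(x)=c_0+c_1x+c_2(x^2-\Delta)$$
and $c_0,c_1,c_2\ge0$ depend only on $\alpha$. The singular values of $\mathbf M$ are the values of $|p|$ at the eigenvalues of $\mathbf A$.

*The instance is solvable.* Take $w_1+w_2=1$ with $\Delta^2\delta\le w_2\le1/2$. Then
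$$c_2=\ln\frac{w_2}{\Delta^2\delta},\qquad c_1=\ln\frac{w_1}{\Delta\delta}\ge\ln\Delta,\qquad c_0=c_2+\ln\Delta.$$
The quantity $c_1-b\Delta^{0.7}c_2$ is positive at the lower end of the range of $w_2$ and negative at the upper end. Choose $w_2$ to make it zero. Then
$$p(x)/c_1=x\Big(1+\frac x{b\Delta^{0.7}}\Big)+O(\Delta^{0.3}).$$

The absolute value of this expression is at least $\Delta$ at $x=\Delta$. It is $x_0+O(\nu)$ at the label eigenvalue, $x_0/2+O(\nu)$ at the positive decoys, and $O(\nu)$ at all other eigenvalues. Thus condition 2 holds, and $\psi$ is the second left singular vector up to sign. Condition 3 follows from (3). Condition 1 holds because each column has at most $1+\Delta^2$ nonzero entries.

*A useful vector reveals the secret.* If $c_1=c_2=0$, then $\mathbf M=c_0\mathbf I$ for every graph in the family, and $\alpha$ is $D$-useless. Otherwise, let $\lambda$ be an odd eigenvalue maximizing $|p|$. Note that $-2x_0\le\lambda\le2\nu$.

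Suppose first that $p(\lambda)\ge0$. For any negative decoy eigenvalue $h$ and positive decoy eigenvalue $h'$, we have $h<\lambda<h'$. Since $p$ is strictly convex or strictly increasing, $p(\lambda)<\max\{p(h),p(h')\}$. This holds for every such pair, so $p$ exceeds $p(\lambda)$ at all $D$ negative decoys or at all $D$ positive decoys. Hence $\alpha$ is $D$-useless.

Suppose now that $p(\lambda)<0$. We have $p(\lambda)\ge p(0)-2c_1x_0$ and $p(0)\ge-c_2\Delta$. Both $|p(\lambda)|$ and $|p(0)|$ are therefore at most $2c_1x_0+c_2\Delta$. If $\alpha$ is not $D$-useless, some negative decoy eigenvalue $h$ has $|p(h)|\le|p(\lambda)|$. Using $p(h)-p(0)=h(c_1+c_2h)$ and $|h|\ge\Delta^{0.7}/2$, we get
$$|c_1+c_2h|\le8c_1\Delta^{-0.1}+4c_2\Delta^{0.3}.$$
This forces $c_2>0$ and $c_1/c_2\le3\Delta^{0.7}$, and then $|c_1/c_2+h|\le25x_0$. Since $|h+b\Delta^{0.7}|\le\nu$,
$$\big|b-\Delta^{-0.7}c_1/c_2\big|\le26\Delta^{-0.1}.\tag{5}$$

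*Conclusion.* For a fixed $\alpha$ with $c_2>0$, condition (5) has probability at most $52\delta^{1/25}$ over $b$. For a list of length at most $\delta^{-1/30}$ that is independent of $b$, the total probability is at most $52\delta^{1/150}\le0.001$. As in the proof of Theorem 5, Theorem 4(b) raises this bound to at most $0.006$ for a trainer with $\kappa n$ queries. Conditioning on the event of Theorem 4(a) completes the proof. ∎
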